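# The 1/5-Rule Misleads the (μ+1) ES on the Discus Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Jägersküpper and Witt introduced a $(\mu+1)$ evolution strategy (ES) whose individuals inherit their mutation strengths and the success counters of the 1/5-rule. On SPHERE in $\mathbb R^n$, they bounded the time for halving the distance from the optimum by $\Theta(\mu n)$. We show that this linear dependence on $\mu$ does not extend to convex quadratic functions.

We consider $\xi x_1^2+x_2^2+\dots+x_n^2$ with $1\le\xi\le n$ and $\mu=\mathrm{poly}(n)$. The initial individuals are unit vectors with $x_1=0$ and share a mutation strength of at least $a/n$, where $a>0$ is any constant. With overwhelming probability, reducing the distance by a sufficiently large constant factor takes $\Omega(\mu^{1+c\xi/n}\,n)$ steps, for a constant $c>0$. The factor 2 suffices if $a$ is large enough. Such a bound holds for every constant target success rate below $1/2$.

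In contrast, from the initial strength $a/n$, the $(1+1)$ ES needs only $O(n)$ steps, and the $(\mu+1)$ ES without any adaptation needs only $O(\mu n)$. The loss arises because the surviving lineages record many successes that contribute nothing to long-term progress.

## 1 Introduction

Rechenberg's 1/5-rule is well understood for evolution strategies that keep a single search point. Jägersküpper [7] analyzed the $(1+1)$ ES on certain ellipsoidal functions, and Akimoto, Auger, and Glasmachers [1] determined its expected runtime on SPHERE. Under a condition on the spectrum, Morinaga et al. [11] bounded its convergence rate on convex quadratics in terms of the smallest eigenvalue of the Hessian divided by the trace. This ratio suggests that one steep direction of weight at most $n$ should be harmless.

Much less is known about parent populations. Jägersküpper and Witt [8] attached the 1/5-rule to the individuals of a $(\mu+1)$ ES. They gave a general lower bound of $\Omega(\mu n)$ for halving the distance from the optimum, and a matching upper bound for SPHERE. To our knowledge, no lower bound of higher order in $\mu$ is known for this algorithm on a convex function. Lengler and Ravi [9] recently studied a model without adaptation, in which a mutation changes the fitness by a shifted Gaussian. There, too, the population costs at most a factor $O(\mu)$. On bit strings, populations can be far more harmful [10], but the reason there is an accumulation of bad mutations.

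In this paper, we show that one steep direction suffices to break the $O(\mu n)$ bound. For the discus function with condition number $\xi\le n$, started on the valley floor with a common mutation strength $\Omega(1/n)$, we prove the lower bound $\Omega(\mu^{1+c\xi/n}n)$ for a suitable constant reduction of the distance. Thus the upper bound of [8] fails once $\xi$ grows faster than $n/\ln\mu$. For $\xi=n$ and $\mu=n^{\Theta(1)}$, it fails by a polynomial factor. No other constant target success rate below $1/2$ repairs this.

The idea is as follows. Only the fastest lineages survive. They run well ahead of the worst individual, so they can afford to leave the floor of the valley. In fact they must, because staying there costs speed. Away from the floor, the steep coordinate decides whether a mutant beats its parent, and it does so almost like a fair coin. The counters therefore report a high success rate, and the mutation strength is doubled until useful mutations have become rare.

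We use several ideas from branching processes with selection [5]. The comparison with a branching walk killed at a line is due to Bérard and Gouéré [2]. Exponential weights with a sine factor appear in [3], and plain exponential weights are used in [9]. Berestycki and Zhao [4] showed that selected populations spread orthogonally to the gradient. That ancestral lines are atypical is a classical theme [6]. Our contribution concerns the feedback of these effects on step-size control.

Section 2 defines the scenario, and Section 3 collects estimates for lineages. Section 4 proves the lower bound. Section 5 shows that neither the population nor the rule alone causes the loss, and it bounds the mutation strength from above. Section 6 discusses the limits of the results.

## 2 Fitness Landscape and Algorithm

We minimize
$$f(x):=\xi x_1^2+x_2^2+\dots+x_n^2,\qquad 1\le\xi\le n.$$
We call the hyperplane $x_1=0$ the *valley*, and we write $\kappa:=\xi/n$ and $L:=\kappa\ln\mu$.

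An individual consists of a search point $x$, a mutation strength $\sigma$, and counters $g$ and $b$. For a constant target rate $p\in(0,1/2)$, one step of the $(\mu+1)$ ES is as follows.

1. Pick a parent uniformly from the population.
2. Let $x':=x+\sigma Z$, where $Z$ is a standard normal vector.
3. If $f(x')\le f(x)$, which we call a *success*, increment the parent's $g$. Otherwise increment its $b$.
4. If now $g+b=n$, halve the parent's $\sigma$ if $g<pn$ and double it otherwise. Then reset both counters.
5. Add $x'$ to the population, with copies of the parent's updated $\sigma$, $g$, and $b$.
6. Remove a worst individual, breaking ties uniformly.

For $p=1/5$, this is the algorithm of [8]. Steps 3 and 4 modify the parent. This is the reading under which $\mu=1$ yields the $(1+1)$ ES, as stated in [8].

In a *valley start*, all initial search points satisfy $x_1=0$ and $|x|=1$, all counters are zero, and all individuals have the same strength $\sigma_0$. Throughout, $\mu\le n^k$ for a constant $k\ge1$, and $n$ is large. An event holds *with overwhelming probability (w.o.p.)* if it fails with probability $2^{-n^{\Omega(1)}}$. Polynomially many such events hold simultaneously w.o.p.

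## 3 Preliminaries

We run the algorithm in continuous time, mutating each individual at rate 1. The number of steps up to time $t$ is then Poisson distributed with mean $\mu t$. For $t=\Omega(n)$, it is within a factor 2 of this mean w.o.p. Only times up to $n^2$ will matter.

Every individual alive at time $t$ is, or descends from, exactly one individual alive at an earlier time $t_0$. The chain between the two is a *lineage*, and $\Delta$ denotes the change of a quantity along it. The *age* $A$ and the *success total* $S$ are versions of $g+b$ and $g$ that are never reset. An adaptation occurs whenever the age reaches a multiple of $n$.

Let $r(t)^2$ be the worst $f$-value at time $t$. It never increases. In the *frame* of time $t_0$, with $r=r(t_0)$, we describe an individual by
$$s:=\frac{n\sigma}{r},\qquad \rho:=\frac{x_2^2+\dots+x_n^2}{r^2},\qquad y:=\frac n2(1-\rho),\qquad w:=\frac{n x_1}{r}.$$
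We call $s$ its *normalized strength* and $y$ its *height*. Its *quality* is
$$\varphi:=\frac n2\Big(1-\frac{f(x)}{r^2}\Big)=y-\frac{\kappa w^2}{2}.$$
The *floor* $F(t)$ is the smallest quality in the population. It is non-decreasing, and $F(t_0)=0$. Hence all members of the population have $y\ge0$ and $\rho\le1$ from time $t_0$ on.

A mutation is described by independent variables $N$, $M$, $Q$. Here $N$ and $M$ are standard normal, $M$ is the component directed towards the valley, and $Q$ is $\chi^2$-distributed with $n-2$ degrees of freedom. The gains in height and quality are
$$X=s\sqrt\rho\,N-\frac{s^2}{2n}(N^2+Q),\qquad \varphi'-\varphi=X+\kappa s|w|M-\frac{\kappa s^2M^2}{2}.\tag{1}$$
A Gaussian integral gives, for $\theta>0$,
$$\mathsf E\,e^{\theta X}=\Big(1+\frac{\theta s^2}n\Big)^{-(n-1)/2}\exp\Big(\frac{\theta^2s^2\rho}{2(1+\theta s^2/n)}\Big).\tag{2}$$
Since $\rho\le1$ and $u/(1+u)\le\ln(1+u)$, it follows that
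$$\mathsf E\,e^{X/2}\le\Lambda(s):=\Big(1+\frac{s^2}{2n}\Big)^{-(n-2)/4}.$$
The function $\Lambda\le1$ is decreasing, and $\Lambda(s)\le2e^{-s^2/8}$ for $s\le n^{0.1}$.

The next lemma is a weighted form of the family-tree method [12]. It covers all lineages at once, so it does not matter how selection chooses among them.

**Lemma 1** *Give every individual weight at most 1 at time $t_0$. Let weights be non-negative and change only in mutations. Suppose that after each mutation, the expected total weight of parent and mutant is at most $1+\gamma$ times the parent's previous weight. Then w.o.p., at all times $t\ge t_0$, all weights in the population are at most $\exp(\gamma(t-t_0)+n^{0.01})$.*

**Proof:** Removals only decrease the total weight. Hence the total weight times $e^{-\gamma(t-t_0)}$ is a non-negative supermartingale starting at a value of at most $\mu$. It ever exceeds $\exp(n^{0.01})$ with probability at most $\mu\exp(-n^{0.01})$. □

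To restrict Lemma 1 to lineages whose strengths satisfy some condition, we give all others weight zero.

**Lemma 2** *Consider an interval of length $T\ge n^{0.05}$ in the frame of its start, and fix $s$. W.o.p. the following hold.*

1. *Every lineage in the interval has $\Delta A\le5T$. If it spans the interval, then $\Delta A\ge T/3$.*
2. *Every lineage whose strengths are at least $s$ has $\Delta y\le2\Lambda(s)T+2n^{0.01}$.*
3. *Fix $\beta\in[n^{-0.01},1]$ with $\beta^2\ge\Lambda(s)$, and let $T\ge n^{0.9}$. If a lineage as in item 2 spans the interval and has $\Delta y\ge-2\sqrt n$, then $|\Delta A-T|\le5\beta T$.*

**Proof:** We apply Lemma 1. For item 1, use the weights $2^{\Delta A}$ with $\gamma=3$, and $e^{-2\Delta A}$ with $\gamma=2e^{-2}-1$. For item 2, use $e^{\Delta y/2}$ with $\gamma=\Lambda(s)$. For item 3, use $e^{\Delta y/2\pm\beta\Delta A}$ with $\gamma=\pm\beta+4\beta^2\ge e^{\pm\beta}(1+\beta^2)-1$. □

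We also need a rough bound on how far an individual can be ahead of the floor.

**Lemma 3** *Let $\kappa\ge1/(k\ln n)$, let $a>0$ be constant, and use a valley start. W.o.p., until some strength first falls below $a/2$ in the current frame, all heights in the current frame are at most $2\sqrt n$. Consequently, in every earlier frame,*
$$\kappa w^2/2\le y-F\le2\sqrt n.$$

**Proof:** W.o.p. all mutations have $|N|\le n^{0.01}/4$ and $Q\ge n/2$. Then $X\le s(n^{0.01}-s)/4$, which is at most $n^{0.02}/16$ and is non-positive for $s\ge n^{0.01}$.

Divide time into windows of length $\lceil n^{0.05}\rceil$. We show inductively that at the start of each window, all heights are at most $\sqrt n$ in the frame of that time. Work in this frame. By Lemma 2, a lineage adapts at most once in the window and gains at most $n^{0.07}$ in height during any part of it. The height in the current frame is $(y-F)/(1-2F/n)$. It is at most $y$, which proves the bound $2\sqrt n$ within the window.

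Call a lineage *active* if it starts the window with $s\le2n^{0.01}$. Other lineages gain no height, so they preserve the inductive claim. So does an active lineage that ends with $y-F\le\frac34\sqrt n$. In the remaining case, the population contains an active individual with $y-F\ge\sqrt n/2$ throughout the window. We show that then w.o.p. $F\ge n^{0.2}$ at its end. This suffices, since the new heights are then at most $\sqrt n+n^{0.07}-n^{0.2}+O(1)$.

Call a mutation *mild* if $1\le M\le2$, $0\le N\le1$, and $Q\le2n-1$. This has probability at least $1/25$. By (1), a mild mutation gains at least $\kappa s|w|-3s^2$ in quality. In particular, it loses at most $n^{0.03}$ if the parent is active.

An individual with $y-F\ge\sqrt n/2$ has $\varphi\ge\sqrt n/4$ or $\kappa w^2/2\ge\sqrt n/4$. In the second case, $\kappa|w|\ge n^{0.24}$. In both cases, a mild mutation produces quality at least $2n^{0.2}$. W.o.p. such a mutant appears in the first half of the window.

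Now consider $\lfloor\log_2\mu\rfloor+1$ stages of length $n^{0.02}$. As long as $F<n^{0.2}$, no individual of quality at least $n^{0.2}$ is removed. W.o.p. each such active individual has a mild mutation in each stage. After $i$ stages, there are therefore $2^i$ active individuals of quality at least $2n^{0.2}-i\,n^{0.03}$. This eventually exceeds $\mu$, so $F$ must reach $n^{0.2}$. □

## 4 Lower Bound on the Runtime

**Theorem 1** *For all constants $p\in(0,1/2)$, $a>0$, and $k\ge1$, there are constants $c,\varepsilon,K>0$ with the following property. Run the $(\mu+1)$ ES on $f$, where $1\le\xi\le n$ and $\mu\le n^k$, from a valley start with $\sigma_0\ge a/n$. Then w.o.p., during the first*
$$T^*=\Omega\big(\mu^{1+c\xi/n}\,n\big)$$
*steps,*

1. *every individual has distance greater than $\varepsilon$ from the optimum;*
2. *if $L\ge K$, all mutation strengths are $\Omega(\sqrt L/n)$ after the first $O(\mu n\ln L)$ steps.*

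*If $a$ is at least a constant $a_1$ depending only on $p$, one can take $\varepsilon=1/2$.*

**Proof:** Put $\eta:=\min\{p/2,(1/2-p)/3\}$ and $q:=p+\eta$. We choose, in this order, a large constant $a_1\ge5$, a small $\delta_0$, a small $c_1\le1/(100k)$, and a large $K$. We may assume $a\le a_1$. Let
$$\delta:=\delta_0\kappa^2,\qquad s_*:=\sqrt{c_1L}.$$
Hidden constants never depend on $\xi$ or $\mu$.

If $L<K$, the claimed bound is $\Omega(\mu n)$. By Lemma 2, all heights in the initial frame stay below $n/4$ until time $n/10$. Thus $\rho>1/2$, and we are done. From now on, let $L\ge K$. Then $\mu$ and $s_*$ exceed any desired constant, $1/\kappa\le\ln\mu$, and $e^{s_*^2}\le\mu^{c_1}\le n^{0.01}$.

*Blocks.* Divide time into blocks of length $B:=\lceil n^{0.9}\rceil$, each described in the frame of its start. We assume that the conclusions of all lemmas hold wherever their hypotheses do. The induction below keeps all normalized strengths at least $a/2$, so Lemma 3 remains applicable.

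The *spread* is the difference between the largest and the smallest age in the population. Suppose that all strengths in a block are at least $s$, and let $\beta$ be as in Lemma 2. The value $\beta=1$ is always allowed. By Lemmas 2 and 3, all heights in the block are at most $2.2\beta^2B$, and all spanning lineages have $\Delta y\ge-2\sqrt n$. Hence
$$\ln r^2\text{ falls by at most }5\beta^2B/n,\qquad\text{the spread grows by at most }10\beta B.\tag{3}$$
In particular, $\rho\ge1-5n^{-0.1}$ holds throughout every block.

A block is *quiet* if, at its start, every age is more than $5B$ below the next multiple of $n$. No adaptation occurs in a quiet block. A quiet block is *pure* if all individuals have the same strength $s\in[a,s_*]$. We use two results that are proved after this theorem.

- Suppose that a quiet block has smallest strength $s\in[5,s_*]$, and that all other strengths are at least $4s$. Then at its end, all individuals or none have strength $s$ (Lemma 4).
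- In a pure block, all spanning lineages have $\Delta S\ge q\,\Delta A$, and the spread grows by at most $14\sqrt\delta B$ (Lemma 6).

*Epochs.* Epoch $j\ge0$ begins at the first block boundary where all ages are at least $jn$. Its *core* lasts until the first block boundary where some age is at least $(j+1)n-5B$. The rest of the epoch is its *transition*. We will show inductively that the spread at block boundaries is at most $D:=\eta n/2$.

Given this bound, Lemma 2 implies the following. All ages are at most $jn+D+5B$ at the start of the core and at least $(j+1)n-D-5B$ at its end. All blocks of the core are quiet. An epoch has at most $4n/B$ blocks and lasts at least $n/6$ time units. No lineage adapts twice in it.

Let $\sigma_j$ be the smallest strength at the start of epoch $j$, and let $s_j$ be its normalized value at that time. We claim that
$$s_{j+1}\ge\min\{2s_j,\ s_*/2\}.\tag{4}$$
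In the core, all individuals have undergone exactly $j$ adaptations. Thus every strength other than $\sigma_j$ is at least $4\sigma_j$. There are three cases.

- If $n\sigma_j/r$ exceeds $s_*$ during the core, then (4) holds even after a halving.
- If the strength $\sigma_j$ dies out during the core, then $\sigma_{j+1}\ge2\sigma_j$.
- Otherwise, all blocks of the core except possibly the first are pure. If the first block has several strengths, this follows from Lemma 4; we check below that then $s_j\ge5$. Every lineage that survives the core collects at least $q(n-2D-15B)\ge pn$ successes in it. Hence all of them double their strength.

This proves (4).

*Early epochs.* Call epoch $j$ *early* if $s_j<a_1$. By (4), the early epochs come first, and there are at most $j_0:=\lceil\log_2(a_1/a)\rceil$ of them. By (3), $r$ falls by a factor of at most $e^{10}$ in an epoch, and $e^{10}a_1\le s_*$ for large $K$. By induction, each early core has a single strength, all its blocks are pure, and the third case applies. In particular, several strengths can coexist in a core only if $s_j\ge a_1\ge5$.

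An early core increases the spread by at most $56\sqrt\delta\,n$. If the spread is $D'$ at its end, the transition has at most $3D'/B+16$ blocks, each adding at most $5B$. The spreads $D_j$ at the starts of these epochs therefore satisfy
$$D_{j+1}\le16\,(D_j+56\sqrt\delta\,n)+80B,\qquad D_0=0.$$
For small $\delta_0$, the spread stays below $\eta n/4$ throughout the early epochs.

*Late epochs.* Number the remaining epochs $i=0,1,\dots$. By (4), all normalized strengths in the $i$-th one are at least $\frac12\min\{2^ia_1,s_*/2\}$. We can thus apply (3) with
$$\beta_i^2:=2\exp\big(-\min\{4^ia_1^2,\ s_*^2/4\}/32\big).$$
For $I:=\lfloor\exp(s_*^2/300)\rfloor$, we have
$$\sum_{i<I}\beta_i\le\sqrt2\sum_{i\ge0}e^{-4^ia_1^2/64}+\sqrt2\,I\,e^{-s_*^2/256}\le\frac{\eta}{160},$$
provided that $a_1$ and $K$ are large. The first $I$ late epochs hence add at most $40n\sum\beta_i\le\eta n/4$ to the spread. This completes the induction.

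These epochs decrease $\ln r^2$ by at most $20\sum\beta_i^2<\ln2$. So $r^2\ge e^{-20j_0}/2$ until they end. By Lemma 3, all distances exceed $\varepsilon:=e^{-10j_0}/2$, which is $1/2$ if $a=a_1$. The epochs last at least $In/6$ time units and so contain $\Omega(e^{c_1L/300}\mu n)$ steps. Since $e^L=\mu^{\xi/n}$, this proves item 1. After $O(\ln L)$ epochs, all normalized strengths are at least $s_*/4$, which proves item 2. □

It remains to analyze single blocks. We keep the notation above and the assumption $L\ge K$. The conclusions of Lemmas 2 and 3 are again taken for granted.

**Lemma 4** *Suppose that a quiet block has smallest strength $s\in[5,s_*]$ and that all other strengths are at least $4s$. W.o.p., at its end, all individuals or none have strength $s$.*

**Proof:** By Lemmas 2 and 3, individuals with larger strength stay below height $3\sqrt n+4e^{-2s^2}B$.

At strength $s$, a mutation with $s\le N\le s+1$, $0\le M\le1/2$, and $Q\le n+n^{0.6}$ has probability at least $e^{-s^2}$. By (1), it gains at least $s^2/3-s^2/8\ge1$ in quality. The best quality among the individuals of strength $s$ never decreases while any are left. If some are left at the end, this quality is therefore at least $e^{-s^2}B/2$ w.o.p.

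Lemma 3 now gives $F\ge e^{-s^2}B/2-2\sqrt n$. Since $e^{-s^2}\ge n^{-0.01}$, this exceeds the height of every individual with larger strength. Hence none of them is left. □

For a pure block with strength $s$, define $\theta>1/2$, $m$, $\lambda$, and $v$ by
$$s^2(\theta-\tfrac12)=\frac1\theta=:m,\qquad \lambda:=e^{s^2\theta(\theta-1)/2}=e^{m^2/(2s^2)-s^2/8},\qquad v:=\lambda m.$$
Then $m\le\min\{s,2\}$ and $\theta\le1/2+1/s$. Moreover, $e^{-s^2/8}\le\lambda\le\sqrt e$ and $v<4$. By (2),
$$\mathsf E\,e^{\theta X}\le\lambda(1+n^{-1/2}).\tag{5}$$
By Lemma 1, no lineage climbs appreciably faster than $v$. We next show that the floor almost attains this speed. The proof uses the following inequality.

**Fact 1** *Let $\delta>0$ be below a suitable absolute constant, $W:=\lceil15/\sqrt\delta\rceil$, and $H:=Ws$. Let $\chi(z):=\sin(\pi z/H)$ on $[0,H]$ and $\chi(z):=0$ elsewhere. Then $\mathsf E\chi(z+sN)\ge e^{-\pi^2/(2W^2)}\chi(z)$ for all $z$. Moreover, for $0\le m\le s$, $0\le\nu\le\delta s/20$, and $0<z<H$,*
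$$(1-\tfrac\delta4)\,\mathsf E\chi(z+m-\nu+sN)\ \ge\ (1-\delta)\big(\chi(z)+m\chi'(z)\big)+\tfrac\delta4\chi(z).\tag{6}$$

**Proof:** The first claim holds because $\chi$ is the principal eigenfunction of Brownian motion killed outside $(0,H)$, and killing only decreases the expectation.

For (6), first let $z\in[4s,H-4s]$. Then $\chi(z)\ge8/W$ and $|m\chi'(z)|\le\pi/W$, so $\chi+m\chi'\ge\chi/2$ at $z$. Taylor's formula gives
$$\chi(z+m-\nu)\ge\chi+m\chi'-\Big(\frac{\pi^2}{W^2}+\frac\nu s\Big)\chi.$$
Together with the first claim, this shows that the expectation in (6) is at least $(1-\delta/4)(\chi+m\chi')$. Inequality (6) follows.

For the other $z$, multiply (6) by $W/\pi$ and let $\delta\to0$. Put $u:=(z+m)/s$ near the lower end of the interval and $u:=(H-z-m)/s$ near the upper end, so that $u\in[-1,5]$. Uniformly in the parameters, the left side approaches $\mathsf E(u+N)_+$ and the right side approaches $u$. Their difference is at least $\mathsf E(N-5)_+>0$. Thus (6) holds for small $\delta$. □

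**Lemma 5** *At the end of a pure block, $F\ge(1-2\delta)vB$ w.o.p.*

**Proof:** Take $W$, $H$, and $\chi$ from Fact 1, and note that $W=O(1/\kappa)$. Put
$$v':=(1-\delta)v,\qquad J:=\lceil\kappa W^2+W/s\rceil=O(1/\kappa),\qquad T_1:=J+\Big\lceil\frac{8\ln\mu}{\delta\lambda}\Big\rceil.$$
Since $1/\delta=O(\ln^2\mu)$ and $1/\lambda\le\mu^{c_1/8}$, we have $T_1\le\delta\mu^{c_1}$ for large $K$.

An *attempt* starting at an integer time $t$ uses the line $\ell(u):=F(t)+v'(u-t)$. It ends successfully at the first integer $u\in(t,t+T_1]$ with $F(u)\ge\ell(u)$. If there is no such $u$, it fails at time $t+T_1$. We show that, given the past, an attempt fails with probability at most $1/\mu$, disregarding runs in which Lemma 2 or 3 has been violated.

This implies the lemma. Perform attempts one after another, as long as they fit into the block. There are at most $B$ of them, and by Chernoff bounds, w.o.p. at most $2B/\mu+\sqrt n$ fail. The time outside successful attempts is then at most $T_1(2B/\mu+\sqrt n+1)\le\delta B$. Hence $F\ge v'(1-\delta)B$ at the end.

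Call an individual *safe* at time $u$ if $\varphi\ge\ell(u)+4$. Removing a safe individual makes the attempt succeed by time $\lceil u\rceil$, because $v'<4$. It therefore suffices to produce more than $\mu$ safe individuals through ancestors that were safe while they were needed. To estimate probabilities, we let removed individuals go on mutating with strength $s$, without any effect on the run. In a failing attempt, induction over time shows that all individuals used below belong to the actual population.

*Gaining a lead.* Call a mutation *climbing* if
$$1\le M\le2,\qquad 0\le N-(8s+24/s)\le1,\qquad Q\le n+n^{0.6}.$$
This has probability $e^{-O(s^2)}$. By (1), it gains at least $3s^2+12$ in height and at least $s^2+12$ in quality.

Stage 1 consists of all mutants of the population created by climbing mutations during $(t,t+1]$. For $2\le i\le J$, stage $i$ contains the first climbing mutant, if any, that each member of stage $i-1$ produces during $(t+i-1,t+i]$. Members of stage $i$ have quality at least $F(t)+i(s^2+12)$, so they are safe until time $t+i+1$.

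We have $Js^2=O(c_1\ln\mu)$. For small $c_1$, Chernoff bounds applied to each stage show that stage $J$ has at least
$$\mu\,2^{-J}e^{-O(Js^2)}\ge\mu^{3/4}$$
members, except with probability $J\exp(-\mu^{3/4}/8)$. Similarly, $\theta H=O(s^2/\kappa)$, so we may assume $e^{\theta H}\le\mu^{1/8}$.

*Keeping the lead.* At time $t+J$, we *mark* the members of stage $J$. Each marked individual has coordinates $(z,d)\in(0,H)^2$, defined as follows.

Let $w_0$ be the $w$-value of the parent of its ancestor in stage $J$. Then $d$ is the signed displacement of $w$ from $w_0$, in the direction from $w_0$ towards the valley. Initially, $d\in[s,2s]$.

The coordinate $z$ starts at $H/2$ and decreases at rate $v'$. The mark is lost when $z$ reaches 0. A mutant of a marked individual receives the value $z+\widehat X$, where
$$\widehat X:=sN-s^2/2-\nu,\qquad\nu:=n^{-0.05}.$$
It is marked if $Q\le n+n^{0.6}$ and its coordinates lie in $(0,H)^2$.

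For a marked mutant, $|N|=O(\ln n)$. Since $\rho\ge1-5n^{-0.1}$, equation (1) gives $X\ge\widehat X$. Moreover, $w^2\le w_0^2+H^2$. At time $u$, a marked individual thus has
$$\varphi\ \ge\ F(t)+J(s^2+12)-\frac H2+z+v'(u-t-J)-\frac{\kappa H^2}2\ \ge\ \ell(u)+4,$$
where we used $Js^2\ge\kappa H^2+H$. So all marked individuals are safe.

Give a marked individual the weight $e^{\theta z}\chi(z)\chi(d)\le e^{\theta H}$. Let $\Phi_\tau$ be the total weight at time $t+J+\tau$. Then $\Phi_0\ge2\mu^{3/4}/W$. Through the decrease of $z$, an individual loses weight at rate
$$(1-\delta)\,\lambda\,e^{\theta z}\chi(d)\big(\chi(z)+m\chi'(z)\big).$$
For every bounded function $G$, completing the square gives
$$\mathsf E\big[e^{\theta\widehat X}G(\widehat X)\big]=\lambda e^{-\theta\nu}\,\mathsf E\,G(m-\nu+sN).$$
Together with the first claim of Fact 1, this shows that the expected weight of a mutant is at least
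$$(1-\delta/8)\,\lambda\,e^{\theta z}\chi(d)\,\mathsf E\chi(z+m-\nu+sN).$$

Put $\gamma_\tau:=\frac\delta4e^{-\theta H}e^{-\delta\lambda\tau/4}$. Every possible weight $\omega$ satisfies $1-e^{-\gamma_\tau\omega}\ge(1-\delta/8)\gamma_\tau\omega$. By (6), mutations and the decrease of $z$ together contribute at most $-(\delta\lambda/4)\gamma_\tau\Phi_\tau$ to the relative drift of $\exp(-\gamma_\tau\Phi_\tau)$. The decrease of $\gamma_\tau$ contributes $+(\delta\lambda/4)\gamma_\tau\Phi_\tau$. Hence $\exp(-\gamma_\tau\Phi_\tau)$ is a supermartingale, and
$$\mathsf P\big\{\Phi_\tau\le\tfrac12\Phi_0e^{\delta\lambda\tau/4}\big\}\le e^{-\gamma_0\Phi_0/2}\le e^{-\sqrt\mu}.$$
Outside this event, $\Phi_{T_1-J}\ge\mu^2\Phi_0/2>\mu e^{\theta H}$, so more than $\mu$ individuals are marked. The two failure probabilities sum to less than $1/\mu$. □

The last lemma shows that a lineage with few successes cannot keep up with the floor.

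**Lemma 6** *W.o.p., every lineage that spans a pure block satisfies*
$$\Delta S\ge q\,\Delta A\qquad\text{and}\qquad|\Delta A-(1+\lambda)B|\le7\sqrt\delta\,B.$$

**Proof:** By Lemmas 3 and 5, every such lineage has
$$\theta\Delta y\ge(1-2\delta)\lambda B-O(\sqrt n).\tag{7}$$

Let $\widetilde{\mathsf P}$ be the law of a mutation reweighted by $e^{\theta X}$. Under this law, $M$ remains standard normal and independent of $X$, while $X$ becomes stochastically larger. Choose a constant $C\ge1$ such that
$$\mathsf P\{X\ge-Cs^2\}\ge1-\eta/2,\qquad\mathsf P\{1/C\le M\le C\}\ge(1-\eta)/2,$$
and put $U:=2C^3/\kappa$. If $|w|\ge Us$, these two events imply a success by (1). In this case, the success probability is at least $1/2-\eta\ge q+\eta$ under both laws.

Let $h(w):=\sqrt{1+(w/(Us))^2}$, and let $R$ be the change of $h$ from parent to mutant. Then $|R|\le|M|/U$, and $\mathsf ER\ge0$ by convexity. For $|w|\le2Us$, we have $h''(w)\ge5^{-3/2}(Us)^{-2}$. Therefore, for $|w|\le Us$,
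$$\mathsf ER\ge\frac{5^{-3/2}}{2U^2}\,\mathsf E\big[M^2;\,|M|\le1\big]\ge\frac1{200U^2}.$$

Put
$$\zeta:=\frac\eta{1600},\qquad\omega:=\frac{\zeta}{200U^2}=\Theta(\kappa^2),\qquad\alpha:=\frac{\lambda\omega}{1+\lambda}.$$
We apply Lemma 1 to the weights
$$\exp\big(\theta\Delta y-\zeta\Delta h+\alpha(q\Delta A-\Delta S)\big).$$
Let $P$ and $\widetilde P$ be the success probabilities under the two laws. In expectation, the parent's weight is multiplied by at most $1+\alpha(q-P)+\alpha^2$. By (5) and $e^u\le1+u+u^2e^{|u|}/2$, the mutant's expected weight is at most
$$\lambda(1+n^{-1/2})\Big(1-\zeta\,\mathsf ER+\alpha(q-\widetilde P)+\frac{2\zeta^2}{U^2}+2\alpha^2\Big)$$
times the parent's previous weight.

The first-order terms $\alpha(q-P)+\lambda\alpha(q-\widetilde P)-\lambda\zeta\,\mathsf ER$ sum to at most $-\lambda\omega/2$ if $|w|\le Us$, and to at most $-\eta\lambda\omega$ otherwise. The error terms sum to at most $\lambda\omega(\eta/4+2\omega+o(1))\le\eta\lambda\omega/2$. We can hence take
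$$\gamma=\lambda(1-\eta\omega/2)\le(1-3\delta)\lambda,$$
provided that $\delta_0$ is small.

Lemma 3 gives $\Delta h=O(\sqrt n)$. Comparing the bound of Lemma 1 with (7), we obtain
$$\alpha(q\Delta A-\Delta S)\le-\delta\lambda B+O(\sqrt n)<0,$$
since $\delta\lambda B\ge n^{0.85}$. This is the first claim.

For the second claim, use the weights $\exp(\theta\Delta y\pm\sqrt\delta\,\Delta A)$. By (5), we can take $\gamma=\lambda\pm\sqrt\delta(1+\lambda)+3\delta$. With (7), Lemma 1 yields
$$\pm\sqrt\delta\,\big(\Delta A-(1+\lambda)B\big)\le(2\lambda+3)\delta B+O(\sqrt n)\le7\delta B.\qquad\square$$

## 5 Upper Bounds on the Runtime and the Mutation Strength

We first show that the loss in Theorem 1 needs both the population and the adaptation.

**Theorem 2** *Let $a>0$, $\varepsilon\in(0,1)$, and $p\in(0,1/2)$ be constants, let $1\le\xi\le n$, and use a valley start with $\sigma_0=a/n$. W.o.p., distance at most $\varepsilon$ is reached*

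1. *within $O(\mu n)$ steps by the $(\mu+1)$ ES whose strengths are never changed;*
2. *within $O(n)$ steps by the $(1+1)$ ES with target rate $p$.*

**Proof:** We use the initial frame throughout, so qualities are at most $n/2$. Since $|x|^2\le f(x)$, it suffices to reach $f\le\varepsilon^2$. Consider a parent with $f>\varepsilon^2$ and a strength $s$ between two positive constants.

Either $\rho\ge\varepsilon^2/2$, or else $\kappa|w|\ge\varepsilon/\sqrt2$ and $|w|\ge\varepsilon\sqrt{n/2}$. Let $V:=N$ in the first case and $V:=M$ in the second. For $|V|\le\ln n$, the quality gain (1) increases in $V$ with slope at least $s\varepsilon/2$. At $V=0$, it is at least $-2s^2$ with constant probability. Hence the gain is at least 1 with probability $\Omega(1)$, and it lies in $[0,1)$ with probability at most $1/(s\varepsilon)+o(1)$.

The best individual is picked with probability $1/\mu$, so Chernoff bounds give item 1. They also give item 2 once we show that $s$ stays between two positive constants.

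The part of the gain that is linear in $N$ and $M$ is a centered Gaussian with variance $s^2(\rho+\kappa^2w^2)\ge s^2\varepsilon^2$. The absolute value of the remainder has expectation at most $s^2$. Thus the success probability exceeds $q>p$ if $s$ is below a small constant. W.o.p. such a strength is doubled at the next adaptation.

Above a large constant strength, gains in $[0,1)$ have probability at most $p/4$. A doubling then w.o.p. requires $pn/2$ gains of at least 1, which reduce $f$ by at least $p$. This happens at most $1/p$ times, so $s$ stays bounded. □

For $\xi=\Theta(n)$ and moderate population sizes, the bound on the strengths in Theorem 1 has the right order.

**Theorem 3** *In Theorem 1, let $\sigma_0=a/n$ and $\mu\le n^{1/3}$, and let $L\ge K$ with $K$ sufficiently large. W.o.p., all strengths are at most $8\sqrt{\ln\mu}/n$ during the first $T^*$ steps. For $\xi=\Theta(n)$, they are hence $\Theta(\sqrt{\ln\mu}/n)$ in this period, except during its first $O(\mu n\ln\ln\mu)$ steps.*

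**Proof:** Call a strength *large* if $\sigma\ge4\sqrt{\ln\mu}/n$. It suffices to show inductively that large strengths are always halved. Consider a block in the core of an epoch. Since $\varepsilon\le r\le1$, large strengths have $4\sqrt{\ln\mu}\le s=O(\sqrt{\ln\mu})$, and so $\Lambda(s)\le2/\mu^2$. By Lemmas 2 and 3, the individuals carrying them stay below height $Y:=3\sqrt n+4B/\mu^2$.

The sum of $\min\{\varphi,Y\}$ over the population is non-decreasing and lies in $[0,\mu Y]$. Each mutation with large strength and gain at least 1 raises this sum by at least 1. There are thus at most $\mu Y=4B/\mu+o(B)$ such mutations in the block.

As in the previous proof, a gain in $[0,1)$ has probability at most $1/s+o(1)$. Let $S'$ count these gains along a lineage. Lemma 1 with the weights $\exp(\Delta y/2+\Delta S')$ gives
$$\Delta S'\le\Big(\frac{1}{2\sqrt{\ln\mu}}+\frac6{\mu^2}+o(1)\Big)B.$$

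For large $K$, a lineage with large strength therefore has at most $pB/10$ successes per block, and at most $0.4pn$ in the core. At most $2D+10B\le pn/2+10B$ of the mutations counted for its next adaptation lie outside the core. The total is less than $pn$, so the strength is halved. □

## 6 Discussion

Theorem 1 does not contradict the bound of [8], since $\mu^{c\xi/n}=1+o(1)$ on SPHERE. It limits how far that bound can be generalized: no $O(\mu n)$ bound can cover all condition numbers up to $\xi$ when $n/\ln\mu=o(\xi)$. We have not proved that $O(\mu n)$ holds for $\xi=O(n/\ln\mu)$, and we have no matching upper bound on the runtime for $\xi=n$. Theorem 3 controls the strengths only during the period covered by the lower bound.

The results are asymptotic. The constant $c$ obtained from the proof is very small, and $K$ is correspondingly large, so the theorems make no quantitative prediction for practical population sizes. The common initial strength is used to keep the adaptations of different lineages almost simultaneous. Initial populations with unrelated strengths are not covered.

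The proof depends on the inheritance of the counters, which makes the adaptation reflect the experience of surviving lineages only. We conjecture that a single strength, controlled by the successes of the whole population, avoids the loss on the discus function.

## Conclusion

We have shown that a population can cost more than a factor $\mu$ on a convex quadratic function. From a valley start with strength $\Omega(1/n)$, the $(\mu+1)$ ES with inherited success counters needs $\Omega(\mu^{1+c\xi/n}n)$ steps for a suitable constant reduction of the distance on the discus function, for all $\xi\le n$ and polynomial $\mu$. With initial strength $\Theta(1/n)$, switching the adaptation off restores the bound $O(\mu n)$. Determining the exact exponent of $\mu$ and finding a provably robust success rule for populations remain open.
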